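\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\x}{\bm{x}}
\newcommand{\A}{\mathtt{A}}
\newcommand{\B}{\mathtt{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}

\title{Equilibration of Coordinating Imitation and Best-Response Dynamics beyond Sparse Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a network game, \emph{imitators} adopt the strategy of the highest earner they observe, while \emph{best-responders} adopt the strategy that pays most against their neighbors.
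For two-strategy coordination games in which every agent earns more from a match than from a mismatch, Hasheminejad and Ramazi showed that mixed populations equilibrate on \emph{sparse trees}, whose branching agents are at distance at least three, provided that agents update one at a time and each does so infinitely often.
They left dense trees and general graphs open.
We answer both questions.
Distance two already guarantees equilibration of a tree, and this is optimal in their model, where imitators disregard their own earnings: a tree of eight agents can fluctuate forever, and so can a network with one cycle and one branching agent.
If imitators include themselves in the comparison, then \emph{every} tree equilibrates.
Under either rule, every network without a branching imitator equilibrates, while general networks need not, even if all agents have the same payoff matrix.
\end{abstract}

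\emph{Keywords.} Decision making, best-response, imitation, coordination game, convergence, trees.

\section{Introduction}
A basic question about a decision-making population is whether its members eventually stop revising their decisions.
For coordination games on networks with asynchronous updates, the answer is well understood when everybody uses the same rule.
Networks of best-responders equilibrate \cite{RRC16}; see also the energy functions for threshold networks in \cite{GFP85}.
So do networks of opponent-coordinating imitators who compare their neighbors' earnings with their own \cite{RRC22,RRC17}.

Less is known when the two rules are mixed.
Sakhaei, Maleki, and Ramazi \cite{SMR22} proved equilibration under a suitable activation sequence, and almost surely under random activation.
They also gave an abstract coordinating population that fails to equilibrate, in which every agent copies the next one along a directed cycle.
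For mixed populations under \emph{arbitrary} persistent activation, the strongest result we know of is due to Hasheminejad and Ramazi \cite{HR23}.
By counting the blocks of equal strategies along paths, they treated linear graphs, rings, starlikes, and finally trees whose branching agents are pairwise at distance at least three.
They asked whether dense trees and general graphs equilibrate as well.

We show that for trees the answer depends on the imitation rule.
An imitator in \cite{HR23} compares only its neighbors, whereas one in \cite{RRC17,SMR22} also includes itself.
Under the first rule, we lower the required distance from three to two, and more generally exclude just two local configurations of branching imitators.
Neither exclusion can be dropped, and the distance condition no longer suffices once a single cycle is allowed.
Under the second rule, we prove that all trees equilibrate.
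Under both, arbitrary networks equilibrate if no imitator is branching, and may fail to do so otherwise.

Our main tool is a ``flow'' along the edges, which records which end of an edge leads the other during a periodic trajectory.
Best-responders absorb flow, and only branching imitators can produce it.
We develop this tool first, then prove the equilibration results, and finish with the counterexamples.

\section{Model}
We follow \cite{HR23}.
The agents $\N=\{1,\ldots,n\}$, $n\geq2$, are the nodes of a connected undirected network.
Agent $i$ has neighbors $\N_i\not\ni i$, a strategy $x_i\in\{\A,\B\}$, and a payoff matrix
\begin{equation}\label{eq_payoff}
 \bm\pi^i=\begin{bmatrix}R_i&S_i\\T_i&P_i\end{bmatrix},
 \qquad \min\{R_i,P_i\}>\max\{S_i,T_i\},
\end{equation}
whose rows and columns are ordered $\A,\B$.
Its \emph{utility} at the state $\x=[x_k]$ is $u_i(\x)=\sum_{j\in\N_i}\bm\pi^i_{x_i,x_j}$.

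At each time $t=0,1,\ldots$, one agent is active.
An active \emph{best-responder} switches if and only if the other strategy gives it a strictly greater utility against its neighbors' current strategies.
An active \emph{imitator} $i$ switches if and only if all highest earners in its reference set $\M_i$ play the other strategy.
The imitator is \emph{self-exclusive} if $\M_i=\N_i$, as in \cite{HR23}, and \emph{self-inclusive} if $\M_i=\N_i\cup\{i\}$, as in \cite{RRC17,SMR22}.
Unless stated otherwise, both kinds may be present.

An activation sequence is \emph{persistent} if it contains every agent infinitely often.
An \emph{equilibrium} is a state at which no agent would switch.
A network, with its payoff matrices and update rules, \emph{always equilibrates} if it reaches an equilibrium in finite time from every initial state under every persistent activation sequence.

We identify $\A$ with $1$ and $\B$ with $0$.
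Agent $i$ \emph{switches up} (resp.\ \emph{down}) \emph{at time $t$} if $x_i(t+1)-x_i(t)$ equals $1$ (resp.\ $-1$).
Write $u_i(t)=u_i(\x(t))$, and let $n_i(t)$ be the number of $\A$-playing neighbors of $i$.
When an imitator $i$ switches at time $t$, the \emph{level} of the switch is $\max_{j\in\M_i}u_j(t)$, and the switch \emph{copies} every agent attaining this maximum.
A copied agent is a neighbor who plays the new strategy of $i$.

\begin{remark}
The proofs use the following consequences of \eqref{eq_payoff} and the update rules.
They remain true when the names $\A$ and $\B$ are exchanged.
\begin{enumerate}[label=(F\arabic*),itemsep=0pt]
\item The utility of an $\A$-playing agent $i$ is an increasing function of $n_i$.
\item An agent switches only to a strategy played by one of its neighbors.
\item If a best-responder $i$ switches up at $t$ and down at $t'$, then $n_i(t)\geq n_i(t')+1$.
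Indeed, its gain from playing $\A$ rather than $\B$ increases with $n_i$, is positive at $t$, and is negative at $t'$.
\item If an imitator $i$ switches down, the level strictly exceeds the utility of every $\A$-player in $\M_i$.
\end{enumerate}
\end{remark}

\section{Equilibration results}
An agent is \emph{branching} if it has at least three neighbors.
Call two branching imitators \emph{coupled} if they are adjacent, or if they are joined by a path of length three whose two interior agents are a branching best-responder and a non-branching imitator.
Our main result is the following.

\begin{theorem}[Equilibration]\label{th_main}
A network of best-responders and imitators with payoffs satisfying \eqref{eq_payoff} always equilibrates in each of the following cases:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item it is a tree in which no two branching imitators are coupled; in particular, it is a tree in which no two branching agents are adjacent;
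\item it is any tree, and all imitators are self-inclusive;
\item it is any network, and no imitator is branching.
\end{enumerate}
\end{theorem}

Case (i) contains the sparse-tree theorem \cite[Theorem 3.1]{HR23}, and case (iii) contains the results on linear graphs and rings in the same paper.
The next theorem shows the limits of these statements.

\begin{theorem}[Non-equilibration]\label{th_counter}
Each of the following classes contains a network of best-responders and imitators that satisfies \eqref{eq_payoff} and does not always equilibrate.
With self-exclusive imitators:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item trees of eight agents whose only branching agents are two adjacent imitators;
\item trees in which no two branching imitators are adjacent;
\item networks with one branching agent and one cycle, of any prescribed odd length $\ell\geq3$.
\end{enumerate}
With imitators of either kind:
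\begin{enumerate}[label=(\alph*),start=4,itemsep=0pt]
\item networks with exactly two branching agents, at any prescribed distance $\ell\geq2$;
\item networks of six agents who share one payoff matrix.
\end{enumerate}
\end{theorem}

By (a) and (b), both kinds of coupling must be excluded in Theorem~\ref{th_main}(i).
Combining (i), (a), and (c) determines exactly how far the two hypotheses of the sparse-tree theorem can be relaxed.

\begin{corollary}
Let imitators be self-exclusive, and let $c\geq0$ and $d\geq1$ be integers.
Consider the networks with at most $c$ cycles whose branching agents are pairwise at distance at least $d$.
All of them always equilibrate, for every assignment of update rules and of payoffs satisfying \eqref{eq_payoff}, if and only if $c=0$ and $d\geq2$.
\end{corollary}

\subsection{Loops and flows}
As in \cite{HR23}, we argue by contradiction along a periodic trajectory.

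\begin{definition}[Loop]
A \emph{loop} is a sequence of states $\x(t)$, $t\in\mathbb Z$, with some period $L$, in which exactly one agent switches at each time and does so according to its update rule.
An agent is \emph{unsettled} if it switches in the loop, and \emph{settled} otherwise.
A \emph{peak} of an unsettled imitator is a switch of highest level among its own switches.
\end{definition}

\begin{lemma}\label{lem_loop}
A network without a loop always equilibrates.
\end{lemma}
\begin{proof}
If a trajectory returned to a state that it had left, then deleting the idle steps in between and repeating the result would give a loop.
Hence every trajectory has fewer than $2^n$ switches.
Under a persistent sequence, all agents become active after the last switch, so the final state is an equilibrium.
\end{proof}

Fix a loop.
Let $m_i$ be the number of times agent $i$ switches up in one period, which is also the number of times it switches down.

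\begin{definition}[Flow]
The \emph{flow} from agent $j$ to its neighbor $i$ is
\[
 \phi(j,i)=\sum_{t=0}^{L-1}x_j(t)\bigl(x_i(t+1)-x_i(t)\bigr).
\]
The \emph{net inflow} of $i$ is $\Phi_i=\sum_{j\in\N_i}\phi(j,i)$.
\end{definition}

Thus $\phi(j,i)$ is the number of up-switches minus the number of down-switches that $i$ makes in one period while $j$ plays $\A$.
In particular, $|\phi(j,i)|\leq m_i$.
Exchanging the names $\A$ and $\B$ does not change the flow, because the increments of $x_i$ sum to zero.

Part (b) of the next lemma is a local form of the classical energy argument for threshold networks \cite{GFP85}.
Part (c) develops an observation in the starlike proof of \cite[Proposition 3, Statement 1]{HR23}.

\begin{lemma}\label{lem_flow}
In every loop, the following hold.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\phi(j,i)=-\phi(i,j)$. Hence an edge with a settled end carries no flow.
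\item $\Phi_i\geq m_i$ if $i$ is a best-responder, and $\Phi_i\geq0$ if $i$ is non-branching.
\item If a peak of an imitator $i$ copies $j$, and $j$ has at most one unsettled neighbor besides $i$, then $\phi(j,i)>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Agents $i$ and $j$ never switch at the same time.
So $\phi(j,i)+\phi(i,j)$ is the total change of $x_ix_j$ over one period, which is zero.

(b) The net inflow is the sum of $n_i(t)$ over the $m_i$ up-switches of $i$, minus the same sum over its $m_i$ down-switches.
For a best-responder, apply (F3).
For a non-branching agent, (F2) gives $n_i\geq1$ at up-switches and $n_i\leq1$ at down-switches.

(c) We may assume that the peak is an up-switch at time $\tau$, so that $x_i(\tau)=0$ and $x_j(\tau)=1$.
Consider any time $t$ with $x_i(t)=x_j(t)=1$.
Compared with time $\tau$, agent $j$ has gained the $\A$-playing neighbor $i$ and lost at most one other.
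By (F1), $u_j(t)\geq u_j(\tau)$.
By (F4), a down-switch of $i$ at $t$ would have a higher level than the peak.
Thus, while $j$ plays $\A$, agent $i$ switches up at least once and never switches down.
\end{proof}

\subsection{Networks without branching imitators}
Here no agent can produce flow, so none can absorb it.
This settles the best-responders, and it remains to examine the imitation of highest level.

\begin{proposition}\label{prop_nobranch}
A network without branching imitators has no loop.
\end{proposition}
\begin{proof}
Suppose there is a loop.
By Lemma~\ref{lem_flow}(a,b), the net inflows sum to zero and are all nonnegative.
So they all vanish, and every best-responder is settled.
Choose a switch of highest level $U$ in the whole loop.
We may assume that it is an up-switch of $i$ at time $\tau$, copying $j$.

\emph{Case 1. Agent $j$ is settled.}
Consider the neighbors of $j$ who play $\A$ at time $\tau+1$.
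They include the unsettled agent $i$, so there is a first time $t>\tau$ when one of them, necessarily an imitator, switches down.
Then $u_j(t)\geq U$ by (F1), and the level of that switch exceeds $U$ by (F4), a contradiction.

\emph{Case 2. Agent $j$ is unsettled.}
Then $j$ is an imitator and hence non-branching, so $\phi(j,i)>0$ by Lemma~\ref{lem_flow}(c).
As $\Phi_j=0$, it has a second neighbor $k$ with $\phi(j,k)<0$.
So $k$ is an imitator who switches down at some time $t$ when $j$ plays $\A$.
Now $n_j(t)\geq1\geq n_j(\tau)$, whence $u_j(t)\geq U$, and (F4) gives the same contradiction.
\end{proof}

\subsection{Trees without coupled imitators}
In this subsection and the next, the network is a tree rooted at a leaf.
An agent is then branching if and only if it has at least two children.
Given a loop, let $\phi_v$ be the flow to $v$ from its parent, with $\phi_v=0$ for the root.
An unsettled agent $v$ is a \emph{follower} if it has a parent and switches only to the strategy that its parent currently plays.
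A follower has $\phi_v=m_v>0$, so its parent is unsettled.

The following lemma lets us handle best-responders of any degree.
The idea is that a child who copies an agent $r$ raises the utility of $r$ by as much as the parent of $r$ can later take away.

\begin{lemma}\label{lem_barrier}
In a loop on a tree, let $r$ be a best-responder or a settled agent.
Suppose that every unsettled child of $r$ is a follower or an imitator with a peak that copies $r$.
Then all children of $r$ are settled, and $r$ is settled or a follower.
\end{lemma}
\begin{proof}
Let $\nu(t)$ be the number of $\A$-playing children of $r$, so that $\nu(t)\leq n_r(t)\leq\nu(t)+1$.
Suppose that some child is unsettled.
We first show that, after possibly exchanging $\A$ and $\B$, there is a time $\tau$ at which $r$ plays $\A$, a child switches up, and
\begin{equation}\label{eq_barrier}
 \text{no child switches down at any time $t$ with $x_r(t)=1$ and $\nu(t)>\nu(\tau)$.}
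\end{equation}
Followers never switch down while $r$ plays $\A$.
So if all unsettled children are followers, any up-switch of a child will do.
Otherwise, let $U$ be the highest level of a switch by a child who is not a follower.
By hypothesis, some switch of a child at level $U$ copies $r$.
We may assume that it is an up-switch, and let $\tau$ be its time.
If $x_r(t)=1$ and $\nu(t)>\nu(\tau)$, then $n_r(t)\geq\nu(\tau)+1\geq n_r(\tau)$, and so $u_r(t)\geq U$.
Now \eqref{eq_barrier} follows from (F4) and the choice of $U$.

By \eqref{eq_barrier}, the inequality $\nu(t)>\nu(\tau)$, once true, persists for as long as $r$ plays $\A$.
It is true at $t=\tau+1$.
If $r$ is settled, it therefore holds at $t=\tau+L$, contrary to periodicity.
So $r$ is an unsettled best-responder.
Let $t_1$ be its last switch before $\tau$, which is up, and $t_2$ its first switch after $\tau$, which is down.
Then $\nu(t_2)>\nu(\tau)$, and (F3) yields
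\[
 \nu(t_1+1)=\nu(t_1)\geq n_r(t_1)-1\geq n_r(t_2)\geq\nu(t_2)>\nu(\tau).
\]
As $r$ plays $\A$ throughout $[t_1+1,\tau]$, we obtain $\nu(\tau)>\nu(\tau)$, a contradiction.

Hence all children are settled, and only a parent can change $n_r$.
If $r$ is unsettled, (F3) shows that it has a parent, who plays $\A$ at every up-switch of $r$ and $\B$ at every down-switch.
\end{proof}

We now move from the leaves to the root and show that every fluctuation has to be driven from above.

\begin{proposition}\label{prop_uncoupled}
A tree in which no two branching imitators are coupled has no loop.
\end{proposition}
\begin{proof}
Suppose there is a loop.
Call an unsettled branching imitator a \emph{hub}, and call a non-branching imitator whose child is a hub a \emph{relay}.
We prove the following for every agent $v$.
\begin{enumerate}[label=(S\arabic*),itemsep=0pt]
\item If $v$ is an unsettled imitator and not a relay, then it has a parent, whom its peaks copy.
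\item If $v$ is a non-branching imitator, then $\phi_v\geq0$, with strict inequality if $v$ is a relay.
\item If $v$ is a best-responder or is settled, then its children are settled, and $v$ is settled or a follower.
\end{enumerate}
Assume inductively that all three hold for the children of $v$, if any.
Then (S2) and (S3) imply that
\begin{equation}\label{eq_child}
 \text{every child $c$ of $v$ that is not a hub has $\phi_c\geq0$ and at most one unsettled child.}
\end{equation}

\emph{Proof of (S1).}
No child of $v$ is a hub: if $v$ is branching the two would be coupled, and otherwise $v$ would be a relay.
If a peak of $v$ copied a child $c$, then \eqref{eq_child} and Lemma~\ref{lem_flow}(c) would give $\phi(c,v)>0$, that is, $\phi_c<0$, contrary to \eqref{eq_child}.
So the copied neighbor is the parent.

\emph{Proof of (S2).}
If $v$ has no child, then $\phi_v=\Phi_v\geq0$.
Otherwise it has exactly one child $c$, and $\phi_v=\Phi_v+\phi_c\geq\phi_c$.
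If $c$ is not a hub, use \eqref{eq_child}.
If $c$ is a hub, its peaks copy $v$ by (S1), and $\phi_c>0$ by Lemma~\ref{lem_flow}(c), because $v$ is non-branching.

\emph{Proof of (S3).}
Suppose that a child $c$ of $v$ is a relay.
Then $\phi_c>0$, so $v$ is unsettled and hence a best-responder.
By Lemma~\ref{lem_flow}(b),
\[
 \sum_{b\text{ child of }v}\phi_b=\phi_v-\Phi_v\leq m_v-m_v=0.
\]
So another child $b$ has $\phi_b<0$, and it is a hub by \eqref{eq_child}.
Having two children, $v$ is branching.
But then $b$ and the child of $c$ are coupled through $v$ and $c$, a contradiction.
Thus no child of $v$ is a relay.
By (S1) and (S3) for the children, Lemma~\ref{lem_barrier} applies to $v$ and gives (S3).

This completes the induction.
By (S1)--(S3), every unsettled agent has a parent, so the root is settled.
Repeated use of (S3) shows that all agents are settled, which is impossible in a loop.
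\end{proof}

\subsection{Arbitrary trees with self-inclusive imitators}
A self-inclusive imitator who earns more than all its neighbors keeps its strategy, and its imitating neighbors can only join it.
This property is what distinguishes the all-imitator setting of \cite{RRC22}.
In a mixed population, a best-responding neighbor might still leave the highest earner.
The induction below allows only the parent to do so, and this one loss is offset by the imitator who has just joined.

\begin{lemma}\label{lem_inclusive}
Consider a loop on a tree whose imitators are all self-inclusive.
Let $\D$ consist of an agent $v$ and its descendants.
Suppose that every unsettled best-responder in $\D$ is a follower with only settled children.
If $\D$ contains an unsettled imitator, then $v$ is an unsettled imitator, it has a parent, and one of its peaks copies that parent.
\end{lemma}
\begin{proof}
Among the switches of imitators in $\D$, choose one of highest level $U$.
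We may assume that it is an up-switch of $i$ at time $\tau$, copying $j$.
It suffices to show that $j\notin\D$, since then $i=v$ and $j$ is its parent.

Suppose $j\in\D$.
Let $\K\subseteq\D$ consist of $i$, $j$, and the children of $j$ who play $\A$ at time $\tau$.
All members of $\K$ play $\A$ at $\tau+1$.
As $i$ is unsettled, there is a first time $t>\tau$ when some $k\in\K$ switches down.
Compared with time $\tau$, agent $j$ has gained the $\A$-playing neighbor $i$ and lost at most its parent.
So $u_j(t)\geq U$.
If $k$ were an imitator, we would have $j\in\N_k\cup\{k\}=\M_k$, and by (F4) its switch would have level above $U$.

Hence $k$ is a best-responder.
In particular $k\neq i$, the children of $k$ are settled, and the parent of $k$ plays $\B$ at time $t$.
Since $j$ plays $\A$ at $t$, agent $k$ is not a child of $j$.
So $k=j$, and its unsettled neighbor $i$ must be its parent.
But $i$ also plays $\A$ at $t$, a contradiction.
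\end{proof}

\begin{proposition}\label{prop_inclusive}
A tree whose imitators are all self-inclusive has no loop.
\end{proposition}
\begin{proof}
Suppose there is a loop.
We claim that every unsettled best-responder $r$ is a follower with only settled children.
Assume inductively that this holds for the descendants of $r$.
An unsettled child of $r$ is then either a best-responder, and hence a follower, or an imitator, and hence has a peak copying $r$ by Lemma~\ref{lem_inclusive}.
So Lemma~\ref{lem_barrier} proves the claim for $r$.

The root has no parent, so Lemma~\ref{lem_inclusive}, applied to the root, shows that all imitators are settled.
Thus every unsettled agent is a follower and has an unsettled parent.
This is impossible for an unsettled agent closest to the root.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_main}]
Combine Lemma~\ref{lem_loop} with Propositions~\ref{prop_uncoupled}, \ref{prop_inclusive}, and \ref{prop_nobranch}, respectively.
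For the special case in (i), note that both kinds of coupling involve two adjacent branching agents.
\end{proof}

\section{Non-equilibration results}
Each example gives a finite list of activations that contains every agent, causes switches, and restores the initial state.
Repeating the list yields a persistent sequence under which no equilibrium is reached.

We mostly use two kinds of payoff matrices, both satisfying \eqref{eq_payoff} and both symmetric in $\A$ and $\B$.
An agent has \emph{weight} $w>0$ if $R_i=P_i=w$ and $S_i=T_i=0$.
It earns $w$ times the number of neighbors who agree with it, and as a best-responder it follows the majority.
An agent has \emph{height} $h$ if
\[
 R_i=P_i=\frac{h+1/2}{|\N_i|},\qquad S_i=T_i=\frac{h}{|\N_i|}.
\]
Its utility always lies in $[h,h+1/2]$.
All leaves in the examples are best-responders, so an active leaf adopts the strategy of its neighbor.

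\begin{example}[A double star]\label{ex_star}
Take two adjacent self-exclusive imitators $p$ and $q$ of weight $2$.
Attach to each of them two \emph{low} leaves of height $0$ and one \emph{high} leaf of height $3$.
Initially, exactly $p$ and its low leaves play $\A$.
\begin{enumerate}[itemsep=0pt]
\item Activate $q$. Its highest-earning neighbor is $p$, with utility $4$, so it switches to $\A$.
\item Activate $p$. Since $q$ earns only $2$, agent $p$ copies its high leaf and switches to $\B$.
\item Activate the three leaves of $p$ and the two low leaves of $q$.
\end{enumerate}
Now exactly $q$ and its low leaves play $\A$.
The same steps with $p$ and $q$ exchanged restore the initial state, and all eight agents have been active.
\end{example}

\begin{example}[A ring with two leaves]\label{ex_ring}
Let $\ell\geq3$ be odd, and take a ring $q,v_1,\ldots,v_{\ell-1}$ of self-exclusive imitators.
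Give $q$ weight $\ell$ and attach to it two leaves of height $0$.
Assign the heights $2\ell-1,2\ell-2,\ldots,\ell+1$, in this order, to
\[
 v_2,v_4,\ldots,v_{\ell-1},\ v_1,v_3,\ldots,v_{\ell-2}.
\]
Every $v_k$ earns strictly between $\ell$ and $2\ell$.
An active $q$ always adopts the strategy of $v_{\ell-1}$, and an active $v_k$ with $2\leq k\leq\ell-2$ always adopts that of $v_{k-1}$.
Initially, exactly $q$ and $v_{\ell-1}$ play $\A$.
\begin{enumerate}[itemsep=0pt]
\item Activate $v_{\ell-1}$. Since $u_q=\ell$, it copies $v_{\ell-2}$ and switches to $\B$.
\item Activate the leaves. They switch to $\A$, making $u_q=2\ell$.
\item Activate $v_1,\ldots,v_{\ell-2}$ in order. Agent $v_1$ copies $q$, and all of them switch to $\A$.
\item Activate $q$. It switches to $\B$.
\end{enumerate}
Every agent has now switched once.
By the symmetry of the payoffs, a second pass restores the initial state.
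\end{example}

\begin{example}[Two distant branching agents]\label{ex_theta}
Join two agents $r$ and $z$ by seven internally disjoint paths of length $\ell\geq2$.
For the purpose of description, orient one path from $r$ to $z$ and the other six from $z$ to $r$.
Every agent other than $r$ then has a unique predecessor and a \emph{depth} in $\{1,\ldots,2\ell-1\}$, namely its directed distance from $r$.
Let $o$ be the neighbor of $r$ on the first path, and $w_1,\ldots,w_6$ its other neighbors.

Agent $r$ is a best-responder of weight $2\ell$.
Agents $w_3,w_4$ are best-responders with $(R,S,T,P)=(2,0,0,1)$, and $w_5,w_6$ are best-responders with $(R,S,T,P)=(1,0,0,2)$.
The former choose $\A$ when at least one neighbor plays it, and the latter only when both do.
All four earn at most $4$.
Every remaining agent is an imitator, of either kind, whose height is $12\ell$ minus its depth.
So imitators earn strictly between $10\ell$ and $12\ell$, and an active imitator other than $o,w_1,w_2$ adopts the strategy of its predecessor.
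Initially, exactly $r,w_1,\ldots,w_6$ play $\B$.
\begin{enumerate}[itemsep=0pt]
\item Activate $o$. Since $u_r=12\ell$, it switches to $\B$.
\item Activate $w_3,w_4$. They switch to $\A$, making $u_r=10\ell$.
\item Activate $w_1,w_2$. They copy their predecessors and switch to $\A$.
\item Activate $r$, who has four $\A$-playing neighbors out of seven, and then $w_5,w_6$. All three switch to $\A$.
\item Activate the remaining imitators in order of increasing depth. They switch to $\B$.
\end{enumerate}
Every agent has now switched once.
A second pass, with $w_3,w_4$ and $w_5,w_6$ exchanged, restores the initial state.
\end{example}

The next example realizes the directed copying cycle of \cite[Example 4]{SMR22} in an undirected network game.

\begin{example}[Identical payoffs]\label{ex_identical}
Take the complete tripartite graph with parts $V_1,V_2,V_3$ of sizes $1,2,3$, and let $(R,S,T,P)=(6,5,5,6)$ for everyone.
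The agents of $V_2$ are imitators, of either kind.
The others are best-responders and follow the majority.
The agent of $V_1$ earns at least $25$ and all others at most $24$, so $V_2$ adopts the strategy of $V_1$.
When each part is unanimous, $V_3$ adopts the strategy of $V_2$, and $V_1$ that of $V_3$.
Activating the members of $V_2$, then $V_1$, then $V_3$ changes the strategies of $(V_1,V_2,V_3)$ as follows:
\[
 (\A,\B,\B)\to(\A,\A,\B)\to(\B,\A,\B)\to(\B,\A,\A).
\]
A second pass restores the initial state.
\end{example}

\begin{proof}[Proof of Theorem~\ref{th_counter}]
Examples~\ref{ex_star}--\ref{ex_identical} prove (a), (c), (d), and (e).
The longer construction for (b) is in the Appendix.
\end{proof}

\section{Conclusion}
Mixed populations of coordinating imitators and best-responders need not equilibrate under persistent activation, so no potential function that decreases at every switch exists in general.
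With self-exclusive imitators, trees equilibrate if their branching agents are non-adjacent, and this guarantee is lost by allowing one adjacent pair or one cycle.
With self-inclusive imitators, all trees equilibrate.
In the cases of Theorem~\ref{th_main}, the largest number of switches that can be made from a state is such a potential function, although we have no closed form for it.
Our conditions are sufficient and do not characterize the individual networks that always equilibrate.
That characterization remains open, as does the case of networks with a single cycle and self-inclusive imitators.

\section*{Appendix}
We prove Theorem~\ref{th_counter}(b).
All imitators here are self-exclusive.
The building block is a subtree whose center can switch five times on its own after copying an outside neighbor once.

An agent of degree two has \emph{home $\A$ and value $h>0$} if
\[
 R=P=\frac{h+1/2}{2},\qquad S=\frac h2,\qquad T=-R.
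\]
These payoffs satisfy \eqref{eq_payoff}.
\emph{At home}, that is, when playing $\A$, the agent earns between $h$ and $h+1/2$.
\emph{Away} from home, it earns at most $0$ provided that one of its neighbors plays $\A$.
Home $\B$ is defined symmetrically.

\paragraph{Blocks.}
A \emph{block of base $h\geq0$} has a center $c$, which is an imitator of weight $100$.
The neighbors of $c$ are one agent outside the block, $21$ \emph{low leaves} of height $0$, and five imitators $s_1,\ldots,s_5$ of degree two.
Agent $s_k$ has value $h+k$, and its home is $\B$ for odd $k$ and $\A$ for even $k$.
Its other neighbor is a leaf $f_k$ of height $650$, who will play the home strategy of $s_k$ at all times.
If no low leaf agrees with $c$, then $u_c\leq600$ and an active $s_k$ goes home.
If at least seven agree, then $u_c\geq700$ and an active $s_k$ adopts the strategy of $c$.

Mark seven of the low leaves.
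The block is \emph{charged} if $c$ and the fourteen unmarked low leaves play $\A$, the marked leaves play $\B$, and $s_1$ is the only $s_k$ at home.
A charged block has $u_c\leq2000$.
Starting from this state, the block performs moves $1,\ldots,5$ and then a recharge.
\begin{itemize}[itemsep=0pt]
\item \emph{Move $k$} requires that the outside neighbor earn less than $h+1$.
Activate all low leaves, and then $c$.
Exactly $s_1,\ldots,s_k$ are at home, so $c$ copies $s_k$ and switches, to $\B$ for odd $k$ and to $\A$ for even $k$.
Now no low leaf agrees with $c$.
If $k<5$, activate $s_{k+1}$, who goes home.
After each move, $u_c\leq600$.
\item The \emph{recharge} requires that the outside neighbor play $\A$ and earn more than $h+6$.
After move $5$, the center plays $\B$ and all low leaves play $\A$.
Activate the marked leaves and then $s_2,s_4$; they all switch to $\B$.
Activate $c$, who copies the outside neighbor and switches to $\A$.
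Finally activate $s_3,s_5$, who switch to $\A$.
The block is charged again.
\end{itemize}
So that nobody is omitted, we also activate $s_1,f_1,\ldots,f_5$ at the end of move $5$.
None of them switches, because then $c$ plays $\B$ and every $s_k$ is at home.

\paragraph{The tree.}
A best-responder $r$ has four neighbors $b_1,b_2,v_1,v_2$ and payoffs
\[
 4\,(R,S,T,P)=(2080,\,2000,\,2021,\,2022).
\]
It earns $2000+20n_r$ when playing $\A$ and between $2021$ and $2022$ when playing $\B$, so it chooses $\A$ exactly when $n_r\geq2$.
Agents $b_1$ and $b_2$ are the centers of blocks of bases $2030$ and $2050$.
Each $v_j$ is an imitator of degree two with home $\A$ and value $10$, whose other neighbor $c_j$ is the center of a block of base $0$.
The branching imitators of this tree are the four centers, no two of which are adjacent.
We name each block after its center.
Block $c_j$ can move when $v_j$ plays $\B$ and $r$ plays $\A$, and can recharge when $v_j$ plays $\A$.

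\paragraph{The activations.}
Initially, $r$ plays $\A$, both $v_j$ play $\B$, both $c_j$ are charged, and both $b_j$ are in the state that follows move $5$.
\begin{enumerate}[itemsep=0pt]
\item Let $c_1,c_2$ make move $1$. Activate $v_1,v_2$, who copy $r$ and switch to $\A$.
\item Recharge $b_1$, with $u_r=2040$, and then $b_2$, with $u_r=2060$.
\item Activate the low leaves of $c_1,c_2$, so that $u_{c_j}\geq2100>u_r$.
Activate $v_1,v_2$, who switch to $\B$.
Let $c_1,c_2$ make moves $2,\ldots,5$.
\item Let $b_2$ make move $1$, with $u_r=2040$, and then $b_1$, with $u_r=2020$.
Now $r$ plays $\A$ and $n_r=0$.
\item For $j=1$ and then $j=2$, do the following.
 \begin{enumerate}[itemsep=0pt]
 \item Activate $v_j$, who copies $r$ and switches to $\A$. Recharge $c_j$.
 \item Activate $r$, who switches to $\B$ since $n_r=1$.
 Activate $v_j$, who switches to $\B$ since $u_r>2000\geq u_{c_j}$.
 \item Let $b_1,b_2$ make move $2j$, with $u_r\leq2022$.
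 Activate $r$, who switches to $\A$ since $n_r=2$.
 \item Let $b_2$ and then $b_1$ make move $2j+1$, with the same utilities as in step 4.
 \end{enumerate}
\end{enumerate}
Every agent has been active, and the initial state is restored.
This proves Theorem~\ref{th_counter}(b). \qed

\end{document}
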